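# A Short Proof of the Price of Privacy for Language Identification and Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Han, Jiang and Gao bounded the cost of differential privacy (DP) for language identification and generation in the agnostic statistical setting. We give a short, self-contained proof of their upper and lower bounds, for both pure and approximate DP. Every upper bound comes from one selection rule, the exponential mechanism with a cutoff. For identification, the score of a language is its number of sample points minus a linear penalty on its index. For generation, it is a minimum count. Both lower bounds follow from running the algorithm on a constant sample. The proof uses no margin test, Gaussian mechanism or coupling, and each error bound is at least as strong as the original.

## 1 Introduction

Training text is often sensitive, so a language learner may be required to satisfy differential privacy [Dwork et al., 2006]. Formal models of language learning make it possible to measure how much this requirement slows learning down.

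These models go back to Gold [1967] and Angluin [1980], whose learner must name an unknown language. Kleinberg and Mullainathan [2024] asked only for new strings from it. Kalavasis et al. [2025] studied error rates for i.i.d. data, and Høgsgaard and Pabbaraju [2026] removed the realizability assumption. In their model, the learner knows a countable collection $\mathcal C$ of languages and sees $n$ draws from an unknown distribution $\mathcal D$. It has one of two goals:

- **Language Identification:** choose a member of $\mathcal C$ that covers nearly as much mass of $\mathcal D$ as any other.
- **Language Generation:** produce a string of positive mass that is absent from the sample.

Li et al. [2026a] proved upper and lower bounds for both goals under privacy. Their extended version [Li et al., 2026b] streamlines and strengthens these results, and it contains the simplest proof that we know of. It privatizes the non-private decision rules through specially designed scores, adds Gaussian noise for approximate DP, and derives the lower bounds from couplings. We ask:

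*How much of this machinery do the bounds need?*

### 1.1 Main Results

We reprove the main result of Li et al. [2026a], which their Table 1 summarizes as follows.

**Theorem 1.1** (Li et al. [2026a])**.** *Fix $\varepsilon>0$ and $r(n)=o(n)$, and let $\delta\ge n^{-O(1)}$.*

*(a) Under Assumption 3.1, for all large $n$, identification error $\exp(-\min\{1,\varepsilon\}r(n))$ is achievable with $\varepsilon$-DP, and $\exp(-r(n))$ with $(\varepsilon,\delta)$-DP.*

*(b) Under Assumption 4.2, given a public witness bound, generation error $\exp(-\Omega(n))$ is achievable with $(\varepsilon,\delta)$-DP. With $\varepsilon$-DP, one achieves $\exp(-\Omega(\min\{1,\varepsilon\}n))$ if a mass floor is also public, and $\exp(-\Omega(\min\{1,\varepsilon\}r(n)))$ otherwise. The last rate holds without a public witness bound under a coverage condition.*

*(c) On the collections of Definitions 5.2 and 5.4 respectively, for every $n$, every $\varepsilon$-DP identifier or generator has error at least $\frac18\exp(-\min\{1,\varepsilon\}n/3)$ on one of two fixed distributions. The case $\varepsilon=\infty$ covers all algorithms.*

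Seven theorems with explicit constants lie behind these rates, and we prove all seven bounds (Table 1). Our algorithms differ from the original ones and need no additional input.

Table 1: Comparison of bounds. For the upper bounds we show the privacy term; our remaining terms are no larger than theirs. Here $f$ is the number of candidate languages, $g$ is a count level, $h$ is a growing prefix length, $\ell=\log(1.25/\delta)$, and $\rho=(3+e^{-\varepsilon})/4$.

| Theorem of Li et al. [2026a] | There | Here |
|---|---|---|
| 3.2: identification, pure | $fe^{-\varepsilon n/(4f^2)}$ | $fe^{-\varepsilon n/(4f)}$ |
| 3.3: identification, approximate | $2fe^{-\varepsilon^2n^2/(64f^3\ell)}$ | $fe^{-\varepsilon^2n^2/(64f^3\ell)}$ |
| 4.4: generation, public bound, pure | $fe^{-\varepsilon g/2}$ | $fe^{-\varepsilon g/2}$ |
| 4.8(a): public bound, approximate | $2fe^{-\varepsilon^2g^2/(16f\ell)}$ | $fe^{-\varepsilon^2g^2/(16f\ell)}$ |
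| 4.5: no public bound, pure | $fhe^{-\varepsilon g/4}$ | $fe^{-\varepsilon g/2}$ |
| 4.8(b): no public bound, approximate | $2fhe^{-\varepsilon^2g^2/(64fh\ell)}$ | $fe^{-\varepsilon^2g^2/(16f\ell)}$ |
| 5.3: identification, lower bound | $\rho^n/8$ | $\rho^n/8$ |
| 5.5: generation, lower bound | $\rho^n/3$ | $3\rho^n/8$ |

Our contribution is the proof, and we claim no new rates. In particular, the exponent $\varepsilon n/(4f)$ and the removal of the mass floor, which both come out of our argument, are already in Li et al. [2026b]. The simplifications are these:

- **DP Identification (Section 3).** Both earlier proofs encode a rule that tests each language against all of its predecessors. The extended version does this with nested minima of empirical margins. We discard the rule and subtract $in/f$ from the count of the $i$-th language. A difference of two scores is then an i.i.d. sum, so it suffices to compute its mean.
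- **DP Generation (Section 4).** We use the minimum prefix count of Li et al. [2026a] as the score itself, without a threshold or a search over prefix lengths. Their four generation bounds become instances of one non-asymptotic inequality.
- **Lower Bounds (Section 5).** We compare every sample with a single constant sample. This replaces the two-point inequality and both couplings.

**Why one mechanism serves both notions of privacy.** The earlier proofs use Gaussian noise to obtain a quadratic exponent. However, a tail that is at most $e^{-x}$ for $x\le\Lambda$ and zero for $x>\Lambda$ already lies below $e^{-x^2/\Lambda}$. Approximate DP allows us to cut off the exponential mechanism in this way, and the privacy proof takes one line. The privacy theorem for Gaussian noise, $\ell_2$-sensitivities and Gaussian tail bounds are then unnecessary.

### 1.2 Related Work

**Language Identification and Generation.** The model, the assumptions and the growing horizon are due to Høgsgaard and Pabbaraju [2026]. From Li et al. [2026a] we take the minimum prefix count, the random output step, the hard distributions, and the plan of bounding the selection error through a score gap. Li et al. [2026b] already use generation scores of sensitivity one, with and without a public witness bound. They also prove unconditional rates without such a bound (see Remark 4.6), and they show that pure DP can then rule out an exponential rate. That impossibility theorem is outside Theorem 1.1, and we do not reprove it. Mehrotra et al. [2026] study privacy in the limit. Their stochastic identifier uses a base measure that discounts large indices, which is a close relative of our penalty.

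**Private Selection and Lower Bounds.** The exponential mechanism is due to McSherry and Talwar [2007]. Linear complexity penalties are classical in model selection [Schwarz, 1978]. Lei et al. [2018] study private penalized selection, and Moran and Yan [2026] add a linear rank term to the score. Spending $\delta$ to remove a tail is familiar from truncated Laplace noise [Geng et al., 2020] and from the selection procedure of Kothari et al. [2022]. It is also known that a small total-variation perturbation of a pure-DP mechanism is approximately private; see, for example, Wang et al. [2015]. Our lower bounds combine the common-input argument of Høgsgaard and Pabbaraju [2026] with the packing method [Hardt and Talwar, 2010, Beimel et al., 2010].

## 2 Preliminaries

**Notation.** We write $[f]=\{1,\dots,f\}$, and logarithms are natural. For a sample $S=(x_1,\dots,x_n)$, let $N_S(A)$ count the entries in a set $A$, and put $N_S(u)=N_S(\{u\})$.

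We use two textbook tail bounds. If $X$ is a constant plus a sum of $n$ independent variables in $[-1,1]$, then [Hoeffding, 1963]
$$\Pr[X\le \mathbb EX-t]\le e^{-t^2/(2n)}\qquad(t\ge0).\tag{1}$$
If $X$ is binomial with mean $\mu$, then [Mitzenmacher and Upfal, 2005, Theorem 4.5]
$$\Pr[X\le\mu/2]\le e^{-\mu/8}.\tag{2}$$

### 2.1 Language Identification and Generation

Languages are subsets of a countable set $\mathcal U=\{u_1,u_2,\dots\}$. We list the collection as $\mathcal C=\{L_1,L_2,\dots\}$, with repetitions if it is finite. The risk of $L$ is $\mathrm{err}(L)=\mathcal D(\mathcal U\setminus L)$. An identifier outputs a member of $\mathcal C$, and a generator outputs a string. Their errors are
$$\mathrm{IdErr}=\mathbb E[\mathrm{err}(\mathcal A(S))]-\inf_{L\in\mathcal C}\mathrm{err}(L),\qquad \mathrm{GenErr}=\Pr[\mathcal A(S)\notin\mathrm{supp}(\mathcal D)\setminus S],$$
taken over $S\sim\mathcal D^n$ and the coins of $\mathcal A$.

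### 2.2 Differential Privacy

Samples in $\mathcal U^n$ that disagree in a single position are *neighbors*. A real function of the sample has *sensitivity one* if its values on neighbors differ by at most $1$.

**Definition 2.1** (Differential Privacy [Dwork et al., 2006, Dwork and Roth, 2014])**.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in F]\le e^\varepsilon\Pr[\mathcal A(S')\in F]+\delta$ for all neighbors $S,S'$ and all output sets $F$. We abbreviate $(\varepsilon,0)$-DP to $\varepsilon$-DP.

Applying a data-independent randomized map to the output preserves this property [Dwork and Roth, 2014, Proposition 2.1].

Our upper bounds treat two regimes together: the *pure* regime $\varepsilon>0$, $\delta=0$, and the *approximate* regime $\varepsilon,\delta\in(0,1)$. In the latter, put $\ell=\log(1.25/\delta)$. For $f$ candidates, define
$$\tau=\begin{cases}\infty,&\delta=0,\\ 8f\ell/\varepsilon,&\delta>0,\end{cases}\qquad\quad \Phi(\gamma)=\begin{cases}f\,e^{-\varepsilon\gamma/2},&\delta=0,\\ f\,e^{-\varepsilon^2\gamma^2/(16f\ell)},&\delta>0.\end{cases}$$
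Given scores $q_1(S),\dots,q_f(S)$, the *lag* of an index $i$ is $\max_jq_j(S)-q_i(S)$.

---
**Algorithm 1** Selection with a Cutoff

1. Draw $i\in[f]$ with probability $P_S(i)\propto e^{\varepsilon q_i(S)/2}$.
2. If the lag of $i$ is at most $\tau$, return $i$. Otherwise return the first index of lag $0$.

---

**Lemma 2.2** (Private Selection)**.** *If every $q_i$ has sensitivity one, Algorithm 1 is $(\varepsilon,\delta)$-DP. For every $S$ and $\gamma>0$, its output has lag at least $\gamma$ with probability at most $\Phi(\gamma)$.*

*Proof.* Passing to a neighbor changes each weight, and hence their sum, by a factor of at most $e^{\varepsilon/2}$. So $P_S\le e^\varepsilon P_{S'}$. Comparing the weight of $i$ with that of a maximizer gives $P_S(i)\le e^{-\varepsilon\,\mathrm{lag}(i)/2}$. Step 2 never increases the lag, so the output has lag at least $\gamma$ with probability at most $fe^{-\varepsilon\gamma/2}$. This settles the case $\delta=0$.

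Now let $\delta>0$. Since $0.8^4<1/2$ and $f$ is a positive integer, Step 2 changes the draw with probability at most
$$(f-1)e^{-\varepsilon\tau/2}=(f-1)(0.8\,\delta)^{4f}\le(f-1)2^{-f}\delta\le\delta/4.$$
Hence the output law $Q_S$ satisfies
$$Q_S(F)\le P_S(F)+\tfrac\delta4\le e^\varepsilon P_{S'}(F)+\tfrac\delta4\le e^\varepsilon Q_{S'}(F)+(e^\varepsilon+1)\tfrac\delta4 .$$
Privacy follows because $e^\varepsilon+1<4$. If $\gamma>\tau$, no output has lag at least $\gamma$. If $\gamma\le\tau$, then $\varepsilon\gamma/2\ge\varepsilon\gamma^2/(2\tau)=\varepsilon^2\gamma^2/(16f\ell)$, so $fe^{-\varepsilon\gamma/2}\le\Phi(\gamma)$. □

## 3 Differentially Private Language Identification

**Assumption 3.1** (Attained Optimum)**.** *Some language in $\mathcal C$ has minimum risk. The first such language is $L_{i^\star}$.*

Let $c=\min_{i<i^\star}\big(\mathrm{err}(L_i)-\mathrm{err}(L_{i^\star})\big)$, with $c=1$ if $i^\star=1$. Then $0<c\le1$.

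**Score function design.** Languages before $i^\star$ lose to it by a fixed amount, while later ones may tie with it. A small charge per index separates $i^\star$ from the later languages and keeps its lead over the earlier ones. The identifier runs Algorithm 1 with
$$q_i(S)=N_S(L_i)-\frac{in}{f},\qquad i\in[f],$$
and outputs the selected language.

**Theorem 3.2** (Pure and Approximate DP Identification)**.** *The identifier is $(\varepsilon,\delta)$-DP. Under Assumption 3.1, for every $n$ and every $f\ge i^\star/c$,*
$$\mathrm{IdErr}\le f\exp\Big(-\frac{n}{8f^2}\Big)+\Phi\Big(\frac n{2f}\Big).$$

*Proof.* The scores have sensitivity one, so Lemma 2.2 gives privacy. Since $c\le1$, we have $i^\star\in[f]$. For every other $i\in[f]$,
$$\mathbb E[q_{i^\star}-q_i]=n\big(\mathrm{err}(L_i)-\mathrm{err}(L_{i^\star})\big)+(i-i^\star)\frac nf\ \ge\ \frac nf .$$
Indeed, the first summand is nonnegative if $i>i^\star$, and it is at least $nc\ge i^\star n/f$ if $i<i^\star$.

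Each sample point contributes $-1$, $0$ or $1$ to $q_{i^\star}-q_i$. By (1) with $t=n/(2f)$ and a union bound, every $i\ne i^\star$ has lag at least $n/(2f)$, except with probability $fe^{-n/(8f^2)}$. On such a sample, Lemma 2.2 shows that $i^\star$ is selected except with probability $\Phi(n/(2f))$. The excess risk is $0$ at $i^\star$ and at most $1$ elsewhere. □

If $f=f(n)\to\infty$, the hypothesis holds for all $n\ge n_0$, where $n_0$ depends only on $\mathcal C$, $\mathcal D$ and $f$. This gives the first two rows of Table 1 with the quantifiers of Theorems 3.2 and 3.3 of Li et al. [2026a]. Those statements leave $n_0$ unspecified. Our value can be larger than the one in their proof, which needs only $f\ge\max\{i^\star,3\}$ and $f>3/c$.

**Corollary 3.3** (Identification Rates)**.** *Fix $\varepsilon>0$ and $0\le r(n)=o(n)$. There is an $\varepsilon$-DP identifier that, under Assumption 3.1, has $\mathrm{IdErr}\le e^{-r(n)}$ for all large $n$.*

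*Proof.* Put $R=r(n)+\log(2n)=o(n)$ and $f=\lceil(n/R)^{1/3}\rceil$. For large $n$ we have $\max\{i^\star/c,\,1/(2\varepsilon)\}\le f\le n$, and $\varepsilon n/(4f)\ge n/(8f^2)\ge R$. Theorem 3.2 then gives $\mathrm{IdErr}\le2ne^{-R}=e^{-r(n)}$. □

Since $\varepsilon$-DP implies $(\varepsilon,\delta)$-DP, this proves both claims of Theorem 1.1(a).

## 4 Differentially Private Language Generation

In this section all languages in $\mathcal C$ are infinite. Call a language *good* if it is contained in $\mathrm{supp}(\mathcal D)$, and *bad* otherwise.

**Definition 4.1** (Witness Index)**.** A positive integer $W$ is a *witness bound* if every bad language in $\mathcal C$ contains some $u_k\notin\mathrm{supp}(\mathcal D)$ with $k\le W$. The *witness index* $w$ is the least witness bound.

**Assumption 4.2.** *A witness bound exists, and some language in $\mathcal C$ is good. The first good language is $L_{i^\star}$.*

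Let $I_W=\{k\le W:u_k\in L_{i^\star}\}$ and $p_W=\min_{k\in I_W}\mathcal D(u_k)$, with $p_W=1$ if $I_W$ is empty. Then $p_W>0$. A *mass floor* is a positive lower bound on $p_W$.

**Score function design.** Given integers $f$ and $W$, the generator runs Algorithm 1 with
$$q_i(S)=\min\{N_S(u_k):k\le W,\ u_k\in L_i\},\qquad i\in[f],$$
where an empty minimum equals $n$. It then outputs a uniform choice among the first $\lceil ne^{n/2}\rceil$ strings of the selected language.

**Theorem 4.3** (Pure and Approximate DP Generation)**.** *The generator is $(\varepsilon,\delta)$-DP for all $f$ and $W$. Under Assumption 4.2, for every $n$, $f\ge i^\star$, $W\ge w$ and $0<g\le np_W/2$,*
$$\mathrm{GenErr}\le|I_W|\,e^{-np_W/8}+\Phi(g)+e^{-n/2}.$$

*Proof.* A minimum of counts has sensitivity one, and the output step sees only the selected index. So Lemma 2.2 gives privacy.

A bad language contains a string of mass zero among $u_1,\dots,u_W$, so its score is $0$ almost surely. For $k\in I_W$, the count $N_S(u_k)$ is binomial with mean at least $np_W\ge2g$. By (2) and a union bound, $q_{i^\star}\ge g$ except with probability $|I_W|e^{-np_W/8}$. (If $I_W$ is empty, then $q_{i^\star}=n\ge g$.) On such a sample every bad index has lag at least $g$, so a bad language is selected with probability at most $\Phi(g)$.

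If a good language is selected, the output lies in $\mathrm{supp}(\mathcal D)$. It belongs to $S$ with probability at most $n/\lceil ne^{n/2}\rceil\le e^{-n/2}$. □

The level $g$ appears only in the analysis, so the generator needs no mass floor.

### 4.1 Generation with a Public Witness Bound

For a fixed public $W\ge w$, Theorem 4.3 gives the third and fourth rows of Table 1.

**Corollary 4.4** (Fixed Public Bound)**.** *Let Assumption 4.2 hold, fix $\varepsilon$ and $W\ge w$, and let $f(n)\to\infty$. In the pure regime, $\mathrm{GenErr}\le\exp(-\Omega(\min\{1,\varepsilon\}n))$ if $\log f=o(n)$. In the approximate regime, $\mathrm{GenErr}\le\exp(-\Omega(n))$ if $f\ell=O(n)$.*

*Proof.* Take $g=np_W/2$, and note that $|I_W|$ and $p_W$ are constants. In the pure regime $\Phi(g)=fe^{-\varepsilon np_W/4}$. In the approximate regime $\Phi(g)=fe^{-\varepsilon^2n^2p_W^2/(64f\ell)}$, and $f=O(n)$ because $\ell\ge\log1.25$. □

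At any fixed $\varepsilon$, the pure generator is also $(\varepsilon,\delta)$-DP and has error $\exp(-\Omega(n))$. So it gives every claim of Theorem 1.1(b) that assumes a public witness bound.

### 4.2 Generation without a Public Witness Bound

No new algorithm is needed. Privacy does not require $W$ to be a witness bound, and Theorem 4.3 allows $W$ to vary with $n$. Any function $h(n)\to\infty$ is eventually a witness bound.

**Corollary 4.5** (No Public Bound)**.** *Let Assumption 4.2 hold, and let $f,g,h$ be positive integer functions of $n$ with $f\ge i^\star$, $h\ge w$ and $g\le np_h/2$ for all large $n$. The generator with $W=h(n)$ is $(\varepsilon,\delta)$-DP, and for all large $n$,*
$$\mathrm{GenErr}\le|I_h|\,e^{-np_h/8}+\Phi(g)+e^{-n/2}.$$
*If $r(n)\to\infty$, $\log(fh)=o(r(n))$, and the coverage condition $r(n)\le np_h/2$ holds for large $n$, then at fixed $\varepsilon$ the pure generator has error at most $\exp(-\Omega(\min\{1,\varepsilon\}r(n)))$.*

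*Proof.* The first claim is Theorem 4.3. Using $r(n)$ in place of $g$ there bounds the error by $he^{-r(n)/4}+fe^{-\varepsilon r(n)/2}+e^{-n/2}$, which gives the second. □

This proves the fifth and sixth rows of Table 1, with $h\ge w$ in place of the original hypothesis $h\ge2w$. It completes the proof of Theorem 1.1(b).

**Remark 4.6** (Dropping the Coverage Condition)**.** Theorem 1.1 does not need the unconditional rates of Li et al. [2026b], but a linear penalty recovers them too. For $\gamma>0$, use the sensitivity-one score
$$q_i(S)=\min_{k:\,u_k\in L_i}\big(N_S(u_k)+\gamma k\big).$$
A bad language scores at most $\gamma w$. Suppose that $\gamma(w+1)\le np_w/2$, which holds for large $n$ if $\gamma=o(n)$. Except with probability $we^{-np_w/8}$, every term of $q_{i^\star}$ is at least $\gamma(w+1)$: by (2) for $k\le w$, and by the penalty for $k>w$. The rest of the proof of Theorem 4.3 gives
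$$\mathrm{GenErr}\le we^{-np_w/8}+\Phi(\gamma)+e^{-n/2}.$$
Fix $\varepsilon$ and take $f=\lceil\log n\rceil$. In the pure regime, $\gamma=2(r(n)+\log n)/\varepsilon$ gives error $O(e^{-r(n)})$ for any $0\le r(n)=o(n)$. In the approximate regime with $\delta\ge n^{-O(1)}$, the choice $\gamma=n/\log n$ gives $e^{-\Omega(n)}$.

## 5 Lower Bounds for DP Identification and Generation

Here $\varepsilon\in(0,\infty]$. Every algorithm counts as $\infty$-DP, and $e^{-\infty\cdot0}=1$. Fix a string $s_0$, and let $K(S)$ be the number of entries of $S$ that differ from $s_0$.

**Lemma 5.1** (Constant Sample)**.** *Let $\mathcal A$ be $\varepsilon$-DP on $\mathcal U^n$. Of any two disjoint output sets, one set $T$ satisfies*
$$\Pr[\mathcal A(S)\notin T]\ge\tfrac12e^{-\varepsilon K(S)}\qquad\text{for every }S\in\mathcal U^n.$$

*Proof.* On input $(s_0,\dots,s_0)$, the algorithm misses one of the two sets with probability at least $1/2$. Call that set $T$. We reach $S$ by changing $K(S)$ entries one at a time, and each change multiplies the probability of missing $T$ by at least $e^{-\varepsilon}$. □

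Put $\rho=(3+e^{-\varepsilon})/4$. If $\mathcal D(s_0)=3/4$ and $S\sim\mathcal D^n$, independence gives
$$\mathbb E\big[e^{-\varepsilon K(S)}\big]=\rho^n,\qquad \mathbb E\big[e^{-\varepsilon K(S)}\mathbf 1\{x_1=s_0\}\big]=\tfrac34\rho^{n-1}\ge\tfrac34\rho^n.\tag{3}$$
We have $\rho\ge e^{-\varepsilon/4}$ by convexity, and also $\rho\ge3/4\ge e^{-1/3}$. Therefore
$$\rho^n\ge e^{-\min\{1,\varepsilon\}n/3}.\tag{4}$$

**Definition 5.2** (IPP Condition)**.** A collection has an *intersecting private pair* if it has distinct members $L,L'$ and there are strings $s_0,s_1,s_2$ such that $s_0\in L\cap L'$, the only member containing $s_1$ is $L$, and the only member containing $s_2$ is $L'$.

**Theorem 5.3** (Identification Lower Bound)**.** *Under the IPP condition, there are two distributions satisfying Assumption 3.1 such that, for all $\varepsilon$ and $n$, every $\varepsilon$-DP identifier has $\mathrm{IdErr}\ge\rho^n/8$ on one of them.*

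*Proof.* Both distributions put mass $3/4$ on $s_0$. The remaining mass is on $s_1$ under $\mathcal D$, and on $s_2$ under $\mathcal D'$. Under $\mathcal D$, the language $L$ has risk $0$ and every other member has risk at least $1/4$. The same holds for $L'$ under $\mathcal D'$.

Apply Lemma 5.1 to $\{L\}$ and $\{L'\}$, and assume by symmetry that $T=\{L\}$. By (3), the error under $\mathcal D$ is at least $\frac14\cdot\frac12\rho^n$. □

**Definition 5.4** (IIDP Condition)**.** A collection has an *intersecting infinite-difference pair* if it has members $L,L'$ that share a string $s_0$ and for which $L\setminus L'$ and $L'\setminus L$ are both infinite.

**Theorem 5.5** (Generation Lower Bound)**.** *Under the IIDP condition, there are two distributions such that, for all $\varepsilon$ and $n$, every $\varepsilon$-DP generator has $\mathrm{GenErr}\ge3\rho^n/8$ on one of them.*

*Proof.* Let $\mathcal D$ put mass $3/4$ on $s_0$ and mass $2^{-k}/4$ on the $k$-th string of $L\setminus L'$. Define $\mathcal D'$ likewise from $L'\setminus L$.

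Apply Lemma 5.1 to these two differences, and assume by symmetry that $T=L\setminus L'$. If $x_1=s_0$, then $\mathrm{supp}(\mathcal D)\setminus S\subseteq T$, so every output outside $T$ fails. By (3), the error under $\mathcal D$ is at least $\frac12\cdot\frac34\rho^n$. □

Together with (4), the two theorems prove Theorem 1.1(c). The distributions do not depend on $n$, so for any given algorithm one of them satisfies the bound for infinitely many $n$.

**Remark 5.6** (Matching Bounds)**.** Let $\mathcal C$ consist of two infinite languages with $L\cap L'=\{s_0\}$. The distributions of Theorem 5.5 then have supports $L$ and $L'$. Choose $W$ so that $\{u_1,\dots,u_W\}$ meets both $L\setminus L'$ and $L'\setminus L$. This is a witness bound for both distributions. Let $p_0>0$ be a mass floor for both.

For every distribution that satisfies Assumption 4.2 with $w\le W$ and $p_W\ge p_0$, Theorem 4.3 with $f=2$ gives
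$$\mathrm{GenErr}\le We^{-np_0/8}+2e^{-\varepsilon np_0/4}+e^{-n/2}.$$
This class contains both hard distributions, so its optimal pure-DP rate is $\exp(-\Theta(\min\{1,\varepsilon\}n))$.

## 6 Conclusion

The bounds of Li et al. [2026a] follow from one selection lemma, two scores built from counts, and a comparison with a constant sample. The only imported facts are two textbook tail bounds and post-processing. The ordinary exponential mechanism already achieves all the upper bounds of Theorem 1.1. The cutoff supplies the explicit approximate-DP bounds, which also apply when $\varepsilon$ tends to zero with $n$.

## References

Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45(2):117–135, 1980.

Amos Beimel, Shiva Prasad Kasiviswanathan, and Kobbi Nissim. Bounds on the sample complexity for private learning and private data release. In *TCC*, 2010.

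Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Quan Geng, Wei Ding, Ruiqi Guo, and Sanjiv Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*, 2020.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Moritz Hardt and Kunal Talwar. On the geometry of differential privacy. In *STOC*, 2010.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Mikael Møller Høgsgaard and Chirag Pabbaraju. Agnostic language identification and generation. In *NeurIPS*, 2026. arXiv:2601.23258.

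Alkis Kalavasis, Anay Mehrotra, and Grigoris Velegkas. On the limits of language generation: Trade-offs between hallucination and mode-collapse. In *STOC*, 2025.

Jon Kleinberg and Sendhil Mullainathan. Language generation in the limit. In *NeurIPS*, 2024.

Pravesh K. Kothari, Pasin Manurangsi, and Ameya Velingker. Private robust estimation by stabilizing convex relaxations. In *COLT*, 2022. arXiv:2112.03548.

Jing Lei, Anne-Sophie Charest, Aleksandra Slavkovic, Adam Smith, and Stephen Fienberg. Differentially private model selection with penalized and constrained likelihood. *Journal of the Royal Statistical Society, Series A*, 2018. arXiv:1607.04204.

Xiaoyu Li, Andi Han, Jiaojiao Jiang, and Junbin Gao. On the price of privacy for language identification and generation. In *NeurIPS*, 2026a.

Xiaoyu Li, Andi Han, Jiaojiao Jiang, and Junbin Gao. On the price of privacy for language identification and generation. Extended version, arXiv:2604.07238, November 2026b.

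Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

Anay Mehrotra, Grigoris Velegkas, Xifan Yu, and Felix Zhou. Differentially private language generation and identification in the limit. In *COLT*, 2026. Full version: arXiv:2604.08504.

Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.

Shay Moran and Chao Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

Gideon Schwarz. Estimating the dimension of a model. *The Annals of Statistics*, 6(2):461–464, 1978.

Yu-Xiang Wang, Stephen Fienberg, and Alex Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In *ICML*, 2015.
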